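# The span of minimal geodesics on the Stiefel manifold for a family of Riemannian metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a shortest path between two orthonormal frames can leave the subspace that the two frames span. For the $\beta$-metrics on the Stiefel manifold $\mathrm{St}(n,p)$, the answer changes at
$$\beta_\star=\frac{\pi^2}{2\pi^2-8}=0.8407\ldots,$$
which lies strictly between the canonical and the Euclidean metric. If $\beta\le\beta_\star$, every minimal geodesic stays in the span of its endpoints, unless these are oppositely oriented bases of one subspace. If $\beta>\beta_\star$, then for all $p<n<2p$, appending a row of zeros strictly decreases some distances. This settles a conjecture of Mataigne, Absil and Miolane, who expected no decrease for $\beta\le1$. For the Euclidean metric, we also find a pair in $\mathrm{St}(p+1,p)$ whose distance drops with each appended row until there are $2p$ rows.

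## 1. Introduction

Interpolating or averaging orthonormal frames calls for shortest paths, or *minimal geodesics*, on the Stiefel manifold
$$\mathrm{St}(n,p):=\{U\in\mathbb R^{n\times p}\mid U^TU=I_p\}.$$
The Euclidean and canonical metrics [3] are the members $\beta=1$ and $\beta=\frac12$ of a family due to Hüper, Markina and Silva Leite [5]. Geodesics with a given initial velocity are explicit. Geodesics with given endpoints are generally not [12], and they are computed iteratively [8, 13]. The injectivity radius [1, 11] certifies minimality, but only for short geodesics.

The natural place to look for a minimal geodesic from $U$ to $V$ is the column space of $[U\ V]$. It is known that $2p$ dimensions always suffice. Harms and Mennucci [4, Thm. 3] proved this for the Euclidean metric. Mataigne, Absil and Miolane [7, Lem. 6.1] proved it for all $\beta$, in the following form: if $n\ge2p$, appending rows of zeros to $U$ and $V$ does not change their distance. They conjectured that the hypothesis $n\geq 2p$ is unnecessary when $\beta\le1$ [7, Conj. 6.2].

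Behind this conjecture lies a question about the geodesics themselves: *for which metrics can a minimal geodesic use a direction that is orthogonal to both endpoints?* Reflecting such a geodesic gives a second one with the same endpoints. The question therefore concerns the cut locus, and estimates of the injectivity radius do not answer it.

**Contributions.** Section 2 contains preliminaries and section 3 an overview. In section 4, we determine the span of every minimal geodesic for $\beta\le\beta_\star$, in all dimensions. In section 5, we show that $\beta_\star$ is sharp for every $(n,p)$ with $p<n<2p$. In section 6, we study the number of useful rows, the size of the gain and the case $n=p$. Two computations are deferred to the appendices.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. The vectors $e_j$ form the standard basis, and $x\wedge y:=xy^T-yx^T$. The matrix $U_N\in\mathrm{St}(n+N,p)$ is $U$ with $N$ rows of zeros appended. For a curve $\gamma$, $\operatorname{span}(\gamma)$ is the sum of the column spaces $\operatorname{col}(\gamma(t))$. Curves are parameterized on $[0,1]$ unless stated otherwise.

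## 2. Preliminaries on the Stiefel manifold

### 2.1. Metrics and distances

A tangent vector at $U$ has the form $\Delta=UA+U_\perp B$, where $A\in\mathrm{Skew}(p)$ and $[U\ U_\perp]\in\mathrm O(n)$. For $\beta>0$, the $\beta$-metric is given by
$$\|\Delta\|_\beta^2=\beta\|A\|^2+\|B\|^2.$$
Its length and distance are $l_\beta$ and $d_\beta$, and $d_{\mathrm E}:=d_1$. Left and right multiplications by orthogonal matrices are isometries. By [7, Thm. 3.2],
$$d_{\beta_2}\le d_{\beta_1}\le\sqrt{\beta_1/\beta_2}\;d_{\beta_2}\qquad\text{if }\beta_2\le\beta_1.\tag{2.1}$$

We use three standard facts [10]. Two points of one connected component are joined by a minimal geodesic. A curve $Y$ satisfies $\int_0^1\|\dot Y\|_\beta^2\,dt\ge l_\beta(Y)^2$, with equality at constant speed. If $\gamma$ is a minimal geodesic and $t<1$, then $\gamma|_{[0,t]}$ is the only minimal geodesic between its endpoints.

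### 2.2. Geodesics and their generators

Put
$$\kappa:=1-\frac1{2\beta},\qquad \kappa_\star:=1-\frac1{2\beta_\star}=\frac4{\pi^2},\qquad P:=UU^T,\qquad P^\perp:=I_n-P.$$
The *generator* of $\Delta=UA+U_\perp B$ is
$$S:=2\beta UAU^T+U_\perp BU^T-UB^TU_\perp^T.$$
The generators at $U$ are exactly the matrices $S\in\mathrm{Skew}(n)$ with $P^\perp SP^\perp=0$. In this notation, the geodesic with initial velocity $\Delta$ [5], [13, Eq. 10] and its length are given by
$$\gamma(t)=e^{tS}e^{-\kappa tPSP}U,\qquad 2\,l_\beta(\gamma)^2=\|S\|^2-\kappa\|PSP\|^2.\tag{2.2}$$
In particular, $\operatorname{col}(\gamma(t))=e^{tS}\operatorname{col}(U)$ and $\operatorname{span}(\gamma)=\operatorname{col}([U\ \Delta])$.

## 3. The effect of additional rows: overview

We begin with an example under the Euclidean metric. Let $0<\theta<\pi$ and
$$U=[e_1\ \ e_2],\qquad V=[-e_1\ \ \cos(\theta)e_2+\sin(\theta)e_3].$$
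Each column of a curve from $U$ to $V$ moves on the unit sphere. Hence a constant-speed curve has squared length at least $\pi^2+\theta^2$. Equality holds exactly when its columns are
$$\cos(\pi t)e_1+\sin(\pi t)b\qquad\text{and}\qquad\cos(\theta t)e_2+\sin(\theta t)e_3$$
for some unit vector $b\perp e_1$. These columns are orthogonal for all $t$ only if $b\perp e_2,e_3$. This is possible in $\mathbb R^4$ and impossible in $\mathbb R^3$. So the conjecture of [7] fails at $\beta=1$.

The next table gives the complete answer to the question "is $d_\beta(U,V)=d_\beta(U_N,V_N)$ for all $U,V$ and $N$?"

| | $\beta\le\beta_\star$ | $\beta_\star<\beta\le1$ | $\beta>1$ | Proof |
|---|---|---|---|---|
| $n=p\ge2$, same component | yes | yes | no | Theorem 6.4 |
| $p<n<2p$ | yes | no | no | Corollary 5.2 |
| $n\ge2p$ | yes | yes | yes | [7, Lem. 6.1] |

The example also explains the value of $\beta_\star$. For $\beta>\frac12$ and small $\theta$, the squared distance in $\mathrm{St}(3,2)$ turns out to be $\pi^2+\frac{\pi^2}{4}\kappa\theta^2+O(\theta^4)$. The path through $\mathbb R^4$ is therefore shorter when $\kappa>4/\pi^2$. The main work is to show that no other pair, in any dimension, gives a lower threshold.

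## 4. The span of minimal geodesics for $\beta\le\beta_\star$

In this section, $n>p$. We first turn a minimal geodesic of $\mathrm{St}(n,p)$ into one of $\mathrm{St}(n,n-1)$. A symmetry argument there yields a matrix inequality for the generator. If the geodesic leaves the span of its endpoints, this inequality forces it to split off a half-turn. A second variation then handles the split geodesics.

### 4.1. Reduction to $\mathrm{St}(n,n-1)$

Put $k:=2\beta_\star-1>0$. Given a generator $S$, an orthogonal projector $\Pi$ and a smooth curve $G$ in $\mathrm{SO}(n)$, write $\Omega:=G^T\dot G$ and define
$$J_\Pi(G):=\int_0^1\Big(\|\Omega\|^2+k\|\Pi(\Omega-S)\Pi\|^2\Big)dt-\|S\|^2.$$

**Lemma 4.1.** *Let $\beta\le\beta_\star$, and let $S$ generate a minimal geodesic from $U$.*

*(a) If $\Pi\succeq P$, $G(0)U=U$ and $G(1)U=e^SU$, then $J_\Pi(G)\ge0$.*

*(b) If $S$ has eigenvalues $\pm i\lambda$, $\lambda>0$, on an invariant plane, then $\lambda\le2\pi\beta_\star$. The inequality is strict unless the plane lies in $\operatorname{col}(U)$. In particular, $\|S\|_2<2\pi$.*

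*(c) If $W\in\mathrm{St}(n,n-1)$ and $\operatorname{col}(U)\subseteq\operatorname{col}(W)$, then $S$ generates a minimal geodesic from $W$ for the $\beta_\star$-metric.*

*Proof.* (a) The curve $Y(t):=G(t)e^{-\kappa tPSP}U$ has the same endpoints as the geodesic, and
$$\|\dot Y\|_\beta^2=\beta\|P(\Omega-\kappa S)P\|^2+\|P^\perp\Omega P\|^2.$$
Expanding with $2\beta\kappa=2\beta-1$ gives
$$2\|\dot Y\|_\beta^2=\|\Omega\|^2-\|P^\perp\Omega P^\perp\|^2+(2\beta-1)\|P(\Omega-S)P\|^2-\kappa\|PSP\|^2.\tag{4.1}$$
By minimality and (2.2), the integral of (4.1) is at least $\|S\|^2-\kappa\|PSP\|^2$. The right-hand side of (4.1) does not decrease if we drop its second term and replace its third by $k\|\Pi(\Omega-S)\Pi\|^2$.

(b) Let $S=\lambda\,x\wedge y$ on the plane, with $x,y$ orthonormal. Apply (a) to $G(t)=e^{t(S-2\pi x\wedge y)}$:
$$0\le J_P(G)=8\pi^2-8\pi\lambda+4\pi^2k\|P(x\wedge y)P\|^2\le8\pi(2\pi\beta_\star-\lambda).$$
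The last inequality is strict unless $x,y\in\operatorname{col}(U)$.

(c) Let $\Pi=WW^T$. Since $I-\Pi$ has rank one, $(I-\Pi)X(I-\Pi)=0$ for every skew-symmetric $X$. So $S$ is a generator at $W$. Let $\gamma_\star$ be its $\beta_\star$-geodesic, and let $Y$ be a minimal geodesic with the same endpoints. There is a unique curve $G$ in $\mathrm{SO}(n)$ with $Y(t)=G(t)e^{-\kappa_\star t\Pi S\Pi}W$, and it runs from $I$ to $e^S$. Identity (4.1), written for $W$ and $\beta_\star$, gives
$$2\,l_{\beta_\star}(Y)^2-2\,l_{\beta_\star}(\gamma_\star)^2=J_\Pi(G).$$
This is nonnegative by (a). ∎

### 4.2. Half-turns

A geodesic is not minimal beyond a time at which it has reversed a vector. For $\mathrm{St}(3,2)\cong\mathrm{SO}(3)$, this is part of the description of the cut locus by Podobryaev and Sachkov [9]. The proof is a standard isotropy argument; compare [2].

**Lemma 4.2.** *Let $\gamma$ be a minimal geodesic of a Stiefel manifold, for any $\beta>0$. If $t<1$, no unit vector $c$ satisfies $\gamma(t)c=-\gamma(0)c$.*

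*Proof.* Suppose that $c$ exists, and put $x=\gamma(0)c$. The isometry $Y\mapsto(I-2xx^T)Y(I-2cc^T)$ fixes exactly those $Y$ with $Yc=\pm x$. It fixes $\gamma(0)$ and $\gamma(t)$, so by uniqueness it fixes $\gamma|_{[0,t]}$ pointwise. Then $\gamma(\cdot)c$ passes continuously from $x$ to $-x$ within the set $\{x,-x\}$, which is impossible. ∎

To detect reversed vectors, we use the functions
$$g(a):=\frac{\sqrt a}2\cot\frac{\sqrt a}2,\qquad\tau_\kappa(a):=\frac{\sqrt a}2\tan\frac{\kappa\sqrt a}2,$$
with $g(0)=1$. For $S\in\mathrm{Skew}(n)$ and a unit vector $s$, we set
$$\Pi:=I-ss^T,\quad S_0:=\Pi S\Pi,\quad v:=Ss,\quad K:=S^TS,\quad K_0:=S^T\Pi S=K-vv^T.\tag{4.2}$$
The Krylov space $\mathcal O:=\operatorname{span}\{v,Kv,K^2v,\dots\}$ is invariant under $K$ and $K_0$. It is orthogonal to $s$, because odd powers of $S$ are skew-symmetric.

**Lemma 4.3.** *Assume $\|S\|_2<2\pi$ and $|\kappa|\,\|S_0\|_2<\pi$. If the symmetric operator $g(K)+\tau_\kappa(K_0)$ on $\mathcal O$ is singular, then $e^Se^{-\kappa S_0}x=-x$ for some nonzero $x\perp s$.*

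*Proof.* For $y\in\mathcal O$, we have $S_0y=\Pi Sy$. Hence $SS_0y=-K_0y\in\mathcal O$, and so $S_0^2y=-K_0y$. It follows that $SS_0^{2j+1}y=(-K_0)^{j+1}y$ for all $j\geq0$. With $X=S/2$ and $X_0=\kappa S_0/2$, the power series give
$$g(K)=X\coth X,\qquad\tau_\kappa(K_0)y=-X\tanh(X_0)y.$$
Let $y\ne0$ be in the kernel. Multiplying by the entire function $\sinh(X)/X$ yields $\cosh(X)y=\sinh(X)\tanh(X_0)y$. For $y'=\cosh(X_0)^{-1}y$, this reads
$$0=(\cosh X\cosh X_0-\sinh X\sinh X_0)y'=\tfrac12\big(e^Xe^{-X_0}+e^{-X}e^{X_0}\big)y'.$$
So $x=e^{X_0}y'$ satisfies $e^{2X}e^{-2X_0}x=-x$. It is nonzero and orthogonal to $s$. ∎

### 4.3. A spectral condition on the generator

Define analytic functions $u$ and $r$ on $[0,4\pi^2)$ by
$$g(a)=1-a\,u(a),\qquad\tau_{\kappa_\star}(a)=\frac a{\pi^2}+a^2r(a).$$
The partial fraction expansions of the cotangent and the tangent give
$$u(a)=\sum_{j\ge1}\frac2{4\pi^2j^2-a},\qquad r(a)=\frac2{\kappa_\star}\sum_{j\ge1}\frac1{z_j(z_j-a)},\qquad z_j:=\frac{(2j-1)^2\pi^6}{16}.\tag{4.3}$$
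Lemma A.1 shows that
$$\Phi(a):=g(a)u(a)\big(\pi^{-2}-u(a)\big)-g(a)^2r(a)>0\quad\text{for }a\in[0,4\pi^2)\setminus\{\pi^2\}.\tag{4.4}$$
Also $\Phi(\pi^2)=0$, since $g(\pi^2)=0$. The next lemma is the key step.

**Lemma 4.4.** *Let $\beta\le\beta_\star$, let $S$ generate a minimal geodesic from $U$, and let $s\perp\operatorname{col}(U)$ be a unit vector. If $s^Tg(K)s=0$, then $Ks=\pi^2s$.*

*Proof.* We use the notation (4.2). Choose $W\in\mathrm{St}(n,n-1)$ with $WW^T=\Pi$. By Lemma 4.1(c), the geodesic $e^{tS}e^{-\kappa_\star tS_0}W$ is minimal. Since $\|S\|_2<2\pi$ and $\kappa_\star<\frac12$, Lemma 4.3 applies to $tS$. Together with Lemma 4.2, it shows that
$$M(t):=g(t^2K)+\tau_{\kappa_\star}(t^2K_0)$$
is nonsingular on $\mathcal O$ for $0<t<1$. As $M(0)=I$, we obtain $M(1)\succeq0$ on $\mathcal O$.

We test this inequality on $y:=u(K)v\in\mathcal O$. For a function $F(a)$, write $[F]:=s^TF(K)s$, so that $v^TF(K)v=[aF]$. The hypothesis $[g]=0$ gives
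$$v^Ty=[au]=[1-g]=1,\qquad K_0y=Ku(K)v-v=-g(K)v.$$
Moreover, $0\preceq K_0\preceq K\prec z_jI$ implies $(z_jI-K_0)^{-1}\preceq(z_jI-K)^{-1}$. By (4.3), $r(K_0)\preceq r(K)$. Therefore
$$\begin{aligned}
0\le y^TM(1)y&=y^Tg(K)y+\pi^{-2}y^TK_0y+(K_0y)^Tr(K_0)(K_0y)\\
&\le[au^2g]-\pi^{-2}[aug]+[ag^2r]=-[a\Phi].
\end{aligned}$$
By (4.4), $s$ lies in the sum of the eigenspaces of $K$ for the eigenvalues $0$ and $\pi^2$. Its component in $\ker K$ then has squared norm $[g]=0$. ∎

If $Ks=\pi^2s$, the geodesic contains a half-turn through the direction $s$. We show that it then uses no other direction outside $\operatorname{col}(U)$.

**Lemma 4.5.** *Let $\beta\le\beta_\star$, let $S$ generate a minimal geodesic from $U$, and let $s\perp\operatorname{col}(U)$ be a unit vector with $Ks=\pi^2s$. Then $Sh=0$ for every $h$ orthogonal to $\operatorname{col}(U)$ and to $s$.*

*Proof.* The unit vector $f:=Ss/\pi$ lies in $\operatorname{col}(U)$, and $Sf=-\pi s$. So $\mathcal H:=\{s,f\}^\perp$ is invariant under $S$ and contains $h$. Consider smooth curves $x,y:[-\frac12,\frac12]\to\mathcal H$ with
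$$x(\pm\tfrac12)=0,\qquad y(\pm\tfrac12)=\pm h.$$
Put $X=x\wedge f+y\wedge s$ and $G_\varepsilon(t+\frac12)=e^{(t+1/2)S}e^{\varepsilon X(t)}$. Since $X(\pm\frac12)U=0$, Lemma 4.1(a) applies to $G_\varepsilon$ with $\Pi=I-ss^T$.

We have $\Omega=S+\varepsilon Z+\frac{\varepsilon^2}2(ZX-XZ)+O(\varepsilon^3)$, where
$$Z:=\dot X+SX-XS=\xi\wedge f+\eta\wedge s,\qquad\xi:=\dot x+Sx+\pi y,\qquad\eta:=\dot y+Sy-\pi x.$$
Hence
$$\|\Omega\|^2=\|S\|^2+2\varepsilon\langle S,\dot X\rangle+\varepsilon^2\langle Z,\dot X\rangle+O(\varepsilon^3).$$
The first-order term integrates to zero because $h^TSs=0$. As $\Pi Z\Pi=\xi\wedge f$, we get $J_\Pi(G_\varepsilon)=2\varepsilon^2\mathcal I(x,y)+O(\varepsilon^3)$, with
$$\mathcal I(x,y):=\int_{-1/2}^{1/2}\Big(\langle\xi,\dot x+k\xi\rangle+\langle\eta,\dot y\rangle\Big)dt.\tag{4.5}$$
Thus $\mathcal I(x,y)\ge0$ for all such $x,y$.

Write $h=\sum_{\mu\ge0}h_\mu$ with $h_\mu\in\mathcal H$ and $Kh_\mu=\mu^2h_\mu$. The subspaces $\operatorname{span}\{h_\mu,Sh_\mu\}$ are invariant and mutually orthogonal. We may choose $x,y$ in each of them separately, and the contributions to $\mathcal I$ add up.

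For $\mu=0$, take $x=\cos(\pi t)h_0$ and $y=\sin(\pi t)h_0$. Then $\xi=\eta=0$, and the contribution vanishes.

Let $\mu>0$ and $h_\mu\ne0$. Then $h^Th_\mu\neq0$, so $h_\mu\notin\operatorname{col}(U)$. By Lemma 4.1(b), $\mu<2\pi\beta_\star$. Identify $\operatorname{span}\{h_\mu,Sh_\mu\}$ isometrically with $\mathbb C$, so that $S=i\mu$ and $h_\mu>0$. After scaling, Lemma B.1 provides $x,y$ with a negative contribution.

Since $\mathcal I\ge0$, there is no such $\mu$. Hence $h=h_0$ and $Sh=0$. ∎

### 4.4. The span of a minimal geodesic

We can now answer the question of the introduction for $\beta\le\beta_\star$.

**Theorem 4.6.** *Let $n>p$ and $0<\beta\le\beta_\star$. Every minimal geodesic $\gamma$ from $U$ to $V$ in $\mathrm{St}(n,p)$ satisfies*
$$\operatorname{span}(\gamma)=\operatorname{col}([U\ V]),$$
*unless $V=UR$ with $R\in\mathrm O(p)$ and $\det R=-1$. In that case, $\dim\operatorname{span}(\gamma)=p+1$.*

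*Proof.* Let $S$ generate $\gamma$, and suppose $\operatorname{span}(\gamma)\ne\operatorname{col}([U\ V])$. Choose $w\perp\operatorname{col}([U\ V])$ with $w^T\gamma\not\equiv0$. Then $Sw\ne0$ by (2.2). Since $\operatorname{col}(V)=e^S\operatorname{col}(U)$, the vector $w':=e^{-S}w$ is also orthogonal to $\operatorname{col}(U)$.

Because $\|S\|_2<2\pi$, we have $w'\ne w$. Scale $w$ so that $s:=w-w'$ is a unit vector. The identity $g(K)(I-e^{-S})=\frac12S(I+e^{-S})$ and $P^\perp SP^\perp=0$ give
$$s^Tg(K)s=\tfrac12(w-w')^TS(w+w')=0.$$
By Lemmas 4.4 and 4.5, $SP^\perp=\pi fs^T$, where $f\in\operatorname{col}(U)$ is a unit vector with $Sf=-\pi s$. Thus $S=\pi f\wedge s+PSP$, and the two summands commute. It follows that $\operatorname{span}(\gamma)=\operatorname{col}(U)\oplus\mathbb Rs$ and
$$V=(I-2ff^T)\,e^{(1-\kappa)PSP}U.$$
So $V=UR$ with $\det R=-1$.

Conversely, if $V=UR$ with $\det R=-1$, no curve from $U$ to $V$ stays in $\operatorname{col}(U)$. The argument above then applies and gives $\dim\operatorname{span}(\gamma)=p+1$. ∎

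For the logarithm problem, this means that $P^\perp\Delta$ and $P^\perp V$ have the same column space, outside the exceptional case. If $P^\perp V$ has rank $m\geq1$, all minimal geodesics can be computed in $\mathrm{St}(p+m,p)$, however far apart $U$ and $V$ are.

**Corollary 4.7.** *If $n>p$ and $\beta\le\beta_\star$, then $d_\beta(U,V)=d_\beta(U_N,V_N)$ for all $U,V\in\mathrm{St}(n,p)$ and all $N$.*

*Proof.* Appending zeros preserves lengths, so $d_\beta(U_N,V_N)\le d_\beta(U,V)$. By Theorem 4.6, the span of a minimal geodesic from $U_N$ to $V_N$ either lies in $\mathbb R^n\times\{0\}$ or equals $\operatorname{col}(U_N)\oplus\mathbb Rs$ with $\operatorname{col}(V_N)=\operatorname{col}(U_N)$. In the second case, since $n>p$, an orthogonal map fixing $\operatorname{col}(U_N)$ pointwise moves $s$ into $\mathbb R^n\times\{0\}$. ∎

## 5. Sharpness of the threshold

We now show that $\beta_\star$ cannot be increased for any $(n,p)$ with $p<n<2p$. Put $m:=n-p\le p-1$ and $U:=[e_1\ \cdots\ e_p]$. Let $V_\theta$ be obtained from $U$ by the replacements
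$$e_1\mapsto-e_1,\qquad e_{j+1}\mapsto\cos(\theta)e_{j+1}+\sin(\theta)e_{p+j}\quad(j=1,\dots,m).$$

**Theorem 5.1.** *Let $p<n<2p$ and $\beta>\frac12$. As $\theta\to0^+$,*
$$d_\beta(U,V_\theta)^2=\pi^2+\Big(m-1+\frac{\kappa}{\kappa_\star}\Big)\theta^2+O(\theta^4),\qquad\text{whereas}\qquad d_\beta\big(U_1,(V_\theta)_1\big)^2\le\pi^2+m\theta^2.$$

*Proof.* With one more row, the first column can turn through $e_{n+1}$ while columns $2,\dots,m+1$ turn in their own planes. This curve has $Y^T\dot Y=0$ and squared length $\pi^2+m\theta^2$. It remains to compute the distance in $\mathrm{St}(n,p)$.

**Step 1: a geodesic of the stated length.** We first work in $\mathrm{St}(3,2)$. Let
$$S=b\,e_3\wedge e_1+\mu\,e_2\wedge e_1,\qquad\lambda^2:=b^2+\mu^2,\qquad s=e_3.$$
Then $\mathcal O=\mathbb Re_1$, and on this line $K=\lambda^2$ and $K_0=\mu^2$. We have $g(\pi^2)=0$ and $g'(\pi^2)=-\frac18$. So, for small $\mu$, we can choose $b$ such that $g(\lambda^2)+\tau_\kappa(\mu^2)=0$, with
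$$\lambda^2=\pi^2+2\kappa\mu^2+O(\mu^4).$$
By Lemma 4.3, the rotation $R:=e^Se^{-\kappa S_0}$ has the eigenvalue $-1$. Thus $R=2\nu\nu^T-I$ for a unit vector $\nu$. Moreover,
$$R_{33}=(e^S)_{33}=\frac{\mu^2+b^2\cos\lambda}{\lambda^2}=-1+\frac{2\mu^2}{\pi^2}+O(\mu^4).$$
Choose $\mu$ so that $R_{33}=-\cos\theta$. Then $\mu^2=\frac{\pi^2}4\theta^2+O(\theta^4)$ and $\nu_3^2=\sin^2\frac\theta2$.

After conjugating $S$ by a rotation about $e_3$, we may take $\nu=(0,\cos\frac\theta2,\sin\frac\theta2)^T$. The geodesic then ends at $[-e_1\ \ \cos(\theta)e_2+\sin(\theta)e_3]$. By (2.2), its squared length is
$$\lambda^2-\kappa\mu^2=\pi^2+\frac\kappa{\kappa_\star}\theta^2+O(\theta^4).$$
For general $(n,p)$, place this generator on the coordinates $1,2,p+1$ and add $\theta\sum_{j=2}^m e_{p+j}\wedge e_{j+1}$. The resulting $S_\theta$ generates a geodesic from $U$ to $V_\theta$ of the stated length.

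**Step 2: locating the minimal geodesics.** Let $S'_\theta$ generate a minimal geodesic from $U$ to $V_\theta$. Both families are bounded as $\theta\to0$. Each of their limit points generates a geodesic from $U$ to $V_0$ of length at most $\pi$.

The first column of such a geodesic joins $e_1$ to $-e_1$, so it has length at least $\pi$. On the other hand, every tangent vector satisfies
$$\|\Delta\|_\beta^2\ge2\beta\|Ae_1\|^2+\|B\|^2\ge\|\Delta e_1\|^2.$$
Since $\beta>\frac12$, equality throughout requires $A=0$ and $Be_j=0$ for $j\ge2$. Every limit point is therefore of the form $\pi\,x\wedge e_1$, with $x\perp\operatorname{col}(U)$ a unit vector.

For $Q\in\mathrm O(m)$, let $T=\operatorname{diag}(1,Q,I_{p-1-m},Q)$. The isometry $Y\mapsto TY(U^TTU)^T$ fixes $U$ and $V_\theta$, and it conjugates generators by $T$. Put $q:=p+1$. Using these isometries, we may assume that $S_\theta$ and $S_\theta'$ have nonnegative $(q,1)$ entries and lie in the linear space
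$$\mathcal L:=\{Z\text{ a generator at }U\mid Z_{i1}=0\text{ for }i>q\}.$$
Both families then converge to $S^\circ:=\pi\,e_q\wedge e_1$.

**Step 3: local uniqueness.** At $S^\circ$, the endpoint map $S\mapsto e^Se^{-\kappa PSP}U$ has differential $Z\mapsto e^{S^\circ}D$, where
$$D=\Big(\int_0^1e^{-tS^\circ}Ze^{tS^\circ}dt-\kappa PZP\Big)U.$$
For $2\le j\le p$, the entries of $D$ include
$$D_{q1}=Z_{q1},\qquad D_{qj}=\tfrac2\pi Z_{j1},\qquad D_{j1}=\tfrac2\pi Z_{jq}-\kappa Z_{j1},$$
$$D_{ij}=(1-\kappa)Z_{ij}\quad(2\le i\le p),\qquad D_{ij}=Z_{ij}\quad(i>q).$$
These entries determine $Z\in\mathcal L$. So the endpoint map restricted to $\mathcal L$ is an immersion at $S^\circ$, and it is injective near $S^\circ$. Hence $S_\theta=S'_\theta$ for small $\theta$, and the geodesic of Step 1 is minimal. ∎

**Corollary 5.2.** *Let $p<n<2p$. The equality $d_\beta(U,V)=d_\beta(U_N,V_N)$ holds for all $U,V\in\mathrm{St}(n,p)$ and all $N$ if and only if $\beta\le\beta_\star$. If $\beta>\beta_\star$, it fails for $N=1$ on a nonempty open set of pairs.*

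*Proof.* We have $\beta>\beta_\star$ if and only if $\kappa>\kappa_\star$. Combine Corollary 4.7, Theorem 5.1 and the continuity of the distances. ∎

For the pairs in this open set, *every* minimal geodesic from $U_1$ to $V_1$ leaves the span of its endpoints.

## 6. The number of useful rows and the size of the gain

### 6.1. Every row can matter under the Euclidean metric

So far, one additional row has been used. We show that the Euclidean metric can need all $2p$ rows, even when the endpoints span only $p+1$ dimensions.

A Euclidean geodesic with initial velocity $UA+U_\perp B$ satisfies the geodesic equation of [3],
$$\ddot\gamma=-\gamma\Lambda,\qquad\Lambda(t):=\dot\gamma^T\dot\gamma=e^{tA}\Lambda_0e^{-tA},\qquad\Lambda_0=B^TB-A^2,$$
where the formula for $\Lambda$ follows from (2.2). On $H_0^1([0,1],\mathbb R^p)$, define
$$\mathcal Q(z):=\int_0^1\big(\|\dot z\|^2-z^T\Lambda z\big)dt.$$
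Let $Y$ be a curve in $\mathrm{St}(n+N,p)$ with the same endpoints as $\gamma_N$, and let $D=Y-\gamma_N$ have rows $D_i^T$. Integration by parts and the relation $\gamma_N^TD+D^T\gamma_N=-D^TD$ give
$$\int_0^1\|\dot Y\|^2dt-\int_0^1\|\dot\gamma\|^2dt=\sum_i\mathcal Q(D_i).\tag{6.1}$$
We use (6.1) in the way that rank-deficient minimizers are certified in low-rank semidefinite programming [6].

**Theorem 6.1.** *For every $p\ge2$, there are $U,V\in\mathrm{St}(p+1,p)$ with*
$$d_{\mathrm E}(U,V)>d_{\mathrm E}(U_1,V_1)>\dots>d_{\mathrm E}(U_{p-1},V_{p-1}).$$

*Proof.* **Step 1: if one row does not help, no later row does.** Suppose that $\gamma$ remains minimal after one row is appended. For smooth $z$ vanishing at $0$ and $1$, take
$$Y=\begin{bmatrix}\gamma\,(I-\varepsilon^2zz^T)^{1/2}\\ \varepsilon z^T\end{bmatrix}.$$
The right-hand side of (6.1) is $\varepsilon^2\mathcal Q(z)+O(\varepsilon^4)$, so $\mathcal Q\ge0$. By (6.1) again, $\gamma_N$ is minimal for all $N$. It is therefore enough to find a pair for which the last inequality of the theorem is strict.

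**Step 2: the pair.** Let $A_1\in\mathrm{Skew}(p)$ be tridiagonal with nonzero subdiagonal entries, so that $e_p$ is a cyclic vector of $A_1$. For a symmetric matrix $H$ of order $p-1$, consider the form $\mathcal Q$ defined by
$$A=\varepsilon A_1,\qquad\Lambda_0=\operatorname{diag}(\pi^2I_{p-1}+H,\,1).$$
At $(\varepsilon,H)=(0,0)$, its kernel is $\mathcal N=\{\sin(\pi t)(c,0)\mid c\in\mathbb R^{p-1}\}$, and it is coercive on $\mathcal N^\perp$. For small $(\varepsilon,H)$, the formula
$$c^T\Sigma(\varepsilon,H)c:=\min_{z\in\mathcal N^\perp}\mathcal Q\big(\sin(\pi t)(c,0)+z\big)$$
thus defines a symmetric matrix depending smoothly on $(\varepsilon,H)$.

At $\varepsilon=0$, the Fourier modes decouple and $\Sigma(0,H)=-H/2$. By the implicit function theorem, $\Sigma(\varepsilon,H)=0$ for some arbitrarily small $\varepsilon\ne0$ and $H$. For this choice, $\mathcal Q\ge0$ and $\dim\ker\mathcal Q=p-1$.

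The matrix $B=(\Lambda_0+A^2)^{1/2}$ is invertible. Let $\gamma$ be the geodesic of $\mathrm{St}(2p,p)$ with data $A,B$. As $[\gamma(0)\ \dot\gamma(0)]$ is invertible, the map $w\mapsto\gamma^Tw$ identifies $\mathbb R^{2p}$ with the solutions of $\ddot z+\Lambda z=0$. The kernel of $\mathcal Q$ consists of the solutions vanishing at $0$ and $1$. Hence $[\gamma(0)\ \gamma(1)]$ has rank $p+1$. After a rotation, the endpoints are $U_{p-1}$ and $V_{p-1}$ for some $U,V\in\mathrm{St}(p+1,p)$.

**Step 3: all rows are used.** By (6.1), $\gamma$ is minimal. Let $\gamma'$ be any minimal geodesic with the same endpoints, with data $A',B',\Lambda'$. By (6.1), the rows of $\gamma'-\gamma$ lie in $\ker\mathcal Q$. So $\ddot\gamma'=-\gamma'\Lambda$, which gives $\Lambda'=\Lambda$.

The eigenvalue $1$ of $\Lambda_0$ is simple, so $e^{tA'}e_p=e^{tA}e_p$ for all $t\in[0,1]$ by continuity. Since $e_p$ is cyclic, $A'=A$. Then $B'^TB'=B^TB$ is invertible and $\operatorname{span}(\gamma')=\mathbb R^{2p}$. No minimal geodesic fits in $2p-1$ rows, so the last inequality is strict. ∎

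### 6.2. A bound on the gain

Although many rows can help, their total effect is bounded independently of the dimensions.

**Corollary 6.2.** *For $n>p$, $\beta\geq\beta_\star$, all $U,V\in\mathrm{St}(n,p)$ and all $N$,*
$$d_\beta(U_N,V_N)\le d_\beta(U,V)\le\sqrt{\beta/\beta_\star}\;d_\beta(U_N,V_N).$$
*For the Euclidean metric, the factor is $\sqrt{2-8/\pi^2}<1.091$.*

*Proof.* By (2.1) and Corollary 4.7,
$$\sqrt{\beta_\star/\beta}\;d_\beta(U,V)\le d_{\beta_\star}(U,V)=d_{\beta_\star}(U_N,V_N)\le d_\beta(U_N,V_N).\qquad∎$$

**Remark 6.3.** In [7], the conjecture was to be used at $\beta=1$, where it is false, to remove the hypothesis $n\ge2p$ from two upper bounds. These bounds hold for all $n>p$ by a direct argument. Let $\delta=\|U-V\|$, and write $V=e^LU$ with $L\in\mathrm{Skew}(n)$ and $\|L\|_2\le\pi$. Then $L^TL\preceq\frac{\pi^2}4(e^L-I)^T(e^L-I)$, so $d_{\mathrm E}(U,V)\le\|LU\|\le\frac\pi2\delta$.

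If $\delta\le2$, a unit-speed minimal geodesic therefore has length $\ell\le\pi$. Since $\|\ddot\gamma\|=\|\Lambda\|\le\operatorname{Tr}\Lambda=1$, we have $\langle\dot\gamma(t),\dot\gamma(\ell/2)\rangle\ge\cos(t-\ell/2)$. Integrating, as in Schur's comparison theorem, gives $\delta\ge2\sin(\ell/2)$. That is, $d_{\mathrm E}(U,V)\le2\arcsin(\delta/2)$.

### 6.3. The square case

The conjecture of [7] also covers $n=p$. There it holds as stated.

**Theorem 6.4.** *Let $p\ge2$. The equality $d_\beta(U,V)=d_\beta(U_N,V_N)$ holds for all $N$ and all $U,V$ in the same component of $\mathrm O(p)$ if and only if $\beta\le1$.*

*Proof.* Up to an isometry, $U=I_p$ and $V=e^L$ is block diagonal, with rotation angles $\theta_j\in[0,\pi]$ and $\|L\|^2=2\sum_j\theta_j^2$. Along any curve $Y$ from $U_N$ to $V_N$, both columns of block $j$ travel a length of at least $\theta_j$. Hence $\int_0^1\|\dot Y\|^2dt\ge\|L\|^2$.

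If $\beta\le1$, then $\|\dot Y\|_\beta^2\ge\beta\|\dot Y\|^2$, so $d_\beta(U_N,V_N)\ge\sqrt\beta\,\|L\|$. This is the length of the curve $e^{tL}$ in $\mathrm O(p)$.

If $\beta>1$, reverse two columns, as in [7, App. B]. The distance in $\mathrm O(p)$ is $\pi\sqrt{2\beta}$. Turning the two columns through two new rows gives a curve of length $\pi\sqrt2$. ∎

## 7. Conclusion

A single constant, $\beta_\star=\pi^2/(2\pi^2-8)$, decides whether minimal geodesics on Stiefel manifolds stay in the span of their endpoints. Up to this value, and in particular for the canonical metric, only orientation can force a minimal geodesic out of that span. Above it, a logarithm algorithm restricted to the span can miss every minimal geodesic, and for the Euclidean metric all $2p$ dimensions can be needed. We have not determined the number of useful rows for $\beta_\star<\beta<1$, and we do not claim that the factor in Corollary 6.2 is optimal.

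## Appendix A. Two scalar inequalities

**Lemma A.1.** *Inequality (4.4) holds.*

*Proof.* By (4.3), $u(a)=\sum_{i\ge0}u_ia^i$ with $u_i=2\sum_{j\geq1}(2\pi j)^{-2i-2}$. In particular, $u_0=\frac1{12}$, $u_1/u_0=\frac1{60}$ and $u_2/u_1=\frac1{42}$. The ratios $u_{i+1}/u_i$ are nondecreasing by the Cauchy–Schwarz inequality. Put
$$c:=\pi^{-2}-\tfrac1{12}=0.01798\ldots\in\big(\tfrac1{60},\tfrac1{42}\big).$$

The function $F(a):=(1-ca)u(a)$ has positive Taylor coefficients from degree $2$ on, so it is convex on $[0,4\pi^2)$. Since $u(\pi^2)=\pi^{-2}$, we have $F(0)=F(\pi^2)=\frac1{12}$. Therefore
$$\pi^{-2}-u-cg=\tfrac1{12}-F$$
is nonnegative on $[0,\pi^2]$ and nonpositive on $[\pi^2,4\pi^2)$. The same is true of $g$. Hence $g(\pi^{-2}-u)\ge cg^2$, and so $\Phi\ge g^2(cu-r)$.

Next, $z_1=\pi^6/16=60.08\ldots>60$ and $r(0)=\kappa_\star^3/48=1/(12z_1)$. By (4.3),
$$r(a)\le\frac{r(0)}{1-a/z_1}<\frac1{60}\cdot\frac{1/12}{1-a/60}\le\frac{u(a)}{60}<c\,u(a).$$
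Since $g$ vanishes only at $\pi^2$, the claim follows. ∎

For $0<\mu<2\pi$, define
$$\varphi(\mu):=\frac{(\pi^2-\mu^2)\tan(\mu/2)}{2\mu},\qquad\psi(\mu):=\frac\mu2\cot\frac{\kappa_\star\mu}2,$$
with $\varphi(\pi)=2$ by continuity.

**Lemma A.2.** *We have $\varphi<\psi$ on $(0,2\pi)$.*

*Proof.* Put $a=\mu^2$. Each term of
$$\varphi=\sum_{j\ge1}\frac{2(\pi^2-a)}{(2j-1)^2\pi^2-a}$$
is concave in $a$ on $[0,4\pi^2)$. The tangent at $a=0$ gives $\varphi\le\frac{\pi^2}4-\big(\frac14-\frac{\pi^2}{48}\big)a$.

Since $\kappa_\star^2a<\pi^2$ and $u$ is increasing,
$$\psi=\frac{\pi^2}4-\kappa_\star a\,u(\kappa_\star^2a)\ge\frac{\pi^2}4-\frac4{\pi^4}a.$$
Finally, $\frac4{\pi^4}<0.042<0.044<\frac14-\frac{\pi^2}{48}$. ∎

## Appendix B. A negative second variation

We consider the form (4.5) for complex-valued $x,y$, with $S=i\mu$ and $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$.

**Lemma B.1.** *If $0<\mu<2\pi\beta_\star$, there are $\ell>0$ and smooth $x,y:[-\frac12,\frac12]\to\mathbb C$ with $x(\pm\frac12)=0$, $y(\pm\frac12)=\pm\ell$ and $\mathcal I(x,y)<0$.*

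*Proof.* In this proof, $\kappa$ stands for $\kappa_\star$. Put $\alpha=\mu/2$ and
$$\ell:=\frac{\cos((1-\kappa)\alpha)}\pi,\qquad b:=\cos(\kappa\alpha),\qquad\rho:=\frac2\pi\sin(\kappa\alpha)\big(\varphi(\mu)-\psi(\mu)\big).$$
The hypothesis says that $(1-\kappa)\alpha<\frac\pi2$, so $\ell>0$. By Lemma A.2, $\rho<0$. Define
$$F_0=i\sin(\alpha)e^{-i\kappa\mu t},\quad F_1=e^{-i\mu t}(i\rho\cos\pi t-b\sin\pi t),\quad F_2=e^{-i\mu t}(i\rho\sin\pi t+b\cos\pi t).$$
These functions satisfy
$$\dot F_1+i\mu F_1+\pi F_2=0,\qquad\dot F_2+i\mu F_2-\pi F_1=0.\tag{B.1}$$
Let $\dot x=F_1-\kappa F_0$ and $\dot y=F_2$, with $x(-\frac12)=0$ and $y(-\frac12)=-\ell$.

*Boundary values.* Put $\omega=2\cos(\alpha)/(\pi^2-\mu^2)$, extended continuously to $\mu=\pi$. Over $[-\frac12,\frac12]$,
$$\int e^{-i\mu t}\cos(\pi t)\,dt=\pi\omega,\qquad\int e^{-i\mu t}\sin(\pi t)\,dt=-i\mu\omega.$$
We also have $\pi\rho+\mu b=2\varphi\sin(\kappa\alpha)$ and $\omega\varphi=\sin(\alpha)/\mu$. Hence
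$$\int F_1\,dt=i\omega(\pi\rho+\mu b)=\frac{2i}\mu\sin(\alpha)\sin(\kappa\alpha)=\kappa\int F_0\,dt,$$
$$\int F_2\,dt=\frac\omega\pi\big(\mu(\pi\rho+\mu b)+(\pi^2-\mu^2)b\big)=2\ell.$$
So $x(\frac12)=0$ and $y(\frac12)=\ell$.

*Value of the form.* By (B.1), $\xi=\dot x+i\mu x+\pi y$ satisfies
$$\dot\xi=-\kappa(\dot F_0+i\mu F_0)=(1-\kappa)\dot F_0.$$
At $t=\frac12$, we have $F_1+\pi\ell=-be^{-i\alpha}+\cos((1-\kappa)\alpha)=F_0$. Hence $\xi=(1-\kappa)F_0$ at $t=\frac12$, and so for all $t$. Since $k(1-\kappa)=\kappa$, it follows that $\dot x+k\xi=F_1$.

By (B.1) again, $\bar\xi F_1+\bar\eta F_2$ is the derivative of $\bar xF_1+\bar yF_2$. Therefore
$$\mathcal I(x,y)=\ell\operatorname{Re}\big(F_2(\tfrac12)+F_2(-\tfrac12)\big)=2\ell\rho\sin\alpha<0.\qquad∎$$
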